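# Gauss-Newton Geometry and Sharp Step Sizes of Policy Gradient Methods for Discrete-time Static Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under state feedback, the Gauss-Newton policy gradient method for the linear quadratic regulator converges with the same step size on every plant. Under static output feedback (SOF), the known explicit guarantee requires a step of order $\alpha^{-3}$, where $\alpha$ is the initial cost. This is no better than for the vanilla gradient. We determine how long the step may be. We show that the metric defining the Gauss-Newton direction behaves, on the non-convex and possibly disconnected set of stabilizing gains, like the metric of a self-concordant barrier on a convex body. After normalization by one scalar, the ball of radius $1/2$ in the local norm at any stabilizing gain contains only stabilizing gains. This holds for every plant, and $1/2$ cannot be increased. The metric is complete, and in it the derivatives of the cost, divided by the cost, are bounded by absolute constants. Consequently, the vanilla, natural and Gauss-Newton methods admit step sizes of order $\alpha^{-3}$, $\alpha^{-2}$ and $\alpha^{-1}$, and all three exponents are optimal. We also give a damping rule that needs no line search, and a model-free Gauss-Newton method. The latter reaches a relative stationarity criterion with a number of rollouts that is independent of the state dimension and nearly logarithmic in $\alpha$.

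**Index Terms:** static output feedback, policy gradient, Gauss-Newton method, self-concordance, step size.

## I. Introduction

Policy gradient methods underlie much of reinforcement learning for continuous control, and their behavior depends heavily on the step size. In a feedback loop, a step that is too long can destroy stability. The linear quadratic regulator (LQR) is the standard setting in which to quantify this risk.

For state feedback, the admissible steps are well understood. Fazel *et al.* [2] and Bu *et al.* [3] proved global convergence of the vanilla, natural and Gauss-Newton methods. In the notation used below, the natural method can take the step $1/(2\|R+B^\top P_KB\|)$. The Gauss-Newton method can take the step $1/2$ on every plant, and it then coincides with Hewer's policy iteration [4].

Static output feedback (SOF) is harder. The stabilizing set can be disconnected [5], and deciding whether it is nonempty is NP-hard [6], [7]. The Gauss-Newton method with step $1/2$ becomes the discrete-time Anderson–Moore iteration [8]. This iteration can fail, and it is usually safeguarded by a line search or by sufficiently strong damping [9].

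Duan *et al.* [1] gave explicit step sizes for all three methods, extending the continuous-time gradient analysis of [5]. Their steps come from a single Euclidean smoothness constant, which is cubic in the initial cost $\alpha$. The resulting bounds show no benefit from preconditioning. Other work protects stability through Lyapunov certificates computed from the plant matrices [5], [10], or through small perturbations whose size depends on bounds on the plant and the cost [11]. Riemannian metrics built from one or both closed-loop Gramians have been used for controller optimization in [10], [12].

We ask how long a Gauss-Newton step can be under output feedback, and what must be known about the plant to choose it. To our knowledge this has not been studied. Our contributions are as follows.

1. We determine exactly which steps can be certified as stabilizing from the gradient, the two Gauss-Newton preconditioners and the scalar $\lambda_{\min}(QX_0)$. They form a ball of radius $1/2$ (Theorem 1).
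2. We prove that the Gauss-Newton metric is self-concordant and complete, and we bound derivatives of every order in it by absolute constants (Theorem 2 and Corollary 1).
3. We give explicit step sizes for the three methods (Theorem 4) and prove that their orders are optimal (Proposition 1). Table I compares them with [1].
4. The Gauss-Newton method is regarded in [1, Remark 2] as unsuitable for model-free use. We show that it can be run from rollouts if an impulse may be added to the first input. The plant enters the rollout count only through $\log(\alpha/J^\star)$ (Theorem 5).

**Table I.** Dependence on $\alpha$ when the extreme singular values of $B,C,Q,R,X_0$ are fixed. Iteration counts use the stationarity criteria of [1].

| Method | Step in [1] | Step here (optimal order) | Iterations in [1] | Iterations here |
|---|---|---|---|---|
| Vanilla | $\alpha^{-3}$ | $\alpha^{-3}$ | $\alpha^4/\epsilon^2$ | $\alpha^4/\epsilon^2$ |
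| Natural | $\alpha^{-3}$ | $\alpha^{-2}$ | $\alpha^4/\epsilon^2$ | $\alpha^3/\epsilon^2$ |
| Gauss-Newton | $\alpha^{-3}$ | $\alpha^{-1}$ | $\alpha^4/\epsilon^2$ | $\alpha^2/\epsilon^2$ |

Several ideas are borrowed. Dikin ellipsoids, self-concordance and damped Newton steps come from interior-point theory [13], and exploration inside a Dikin ellipsoid comes from bandit optimization [14]. Our metric is not constructed from a convex barrier, so these results do not apply directly. Their role is taken by Lemma 3, a variant of the classical bound on an impulse response by twice the sum of the Hankel singular values [15], [16].

**Notation.** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle U,V\rangle={\rm Tr}(U^\top V)$. For sequences, $\|v\|_1=\sum_t\|v_t\|$, $\langle U,V\rangle=\sum_t\langle U_t,V_t\rangle$ and $\|U\|_2^2=\langle U,U\rangle$. We identify a power series $\sum_tU_tw^t$ with its coefficient sequence. By Parseval's identity, multiplying it by an analytic matrix function of norm at most $c$ on $|w|\le1$ multiplies $\|U\|_2$ by at most $c$.

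## II. Problem Statement

Consider the system and controller

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\qquad u_t=-Ky_t,$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^d$. The cost is $J(K)=\mathbb E\sum_{t\ge0}(x_t^\top Qx_t+u_t^\top Ru_t)$, and $X_0=\mathbb E[x_0x_0^\top]$. Write $\mathcal A_K=A-BKC$. Let $\mathbb K$ be the set of gains for which $\mathcal A_K$ has spectral radius less than one.

**Problem 1.** Minimize over $K\in\mathbb K$ the function

$$J(K)={\rm Tr}(P_KX_0)={\rm Tr}\big((Q+C^\top K^\top RKC)\Sigma_K\big),$$

where

$$P_K=Q+C^\top K^\top RKC+\mathcal A_K^\top P_K\mathcal A_K,\qquad \Sigma_K=X_0+\mathcal A_K\Sigma_K\mathcal A_K^\top .$$

**Assumption 1.** $Q$, $R$ and $X_0$ are positive definite, $C$ has full row rank, and $\mathbb K\ne\emptyset$.

The sublevel sets $\mathbb K_\alpha=\{K\in\mathbb K:J(K)\le\alpha\}$ are compact [1, Lemmas 3 and 4], so the minimum $J^\star$ is attained. The proofs of the facts we quote from [1] use only Assumption 1, and we do not require controllability or observability.

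Put $\mu=\sigma_{\min}(X_0)$ and

$$\lambda:=\lambda_{\min}(QX_0)\ge\mu\,\sigma_{\min}(Q).$$

Equivalently, $\lambda$ is the largest number with $Q\succeq\lambda X_0^{-1}$. Note that $J(K)\ge{\rm Tr}(QX_0)\ge n\lambda$.

## III. Gradients and Local Norms

For $K\in\mathbb K$, define

$$H_K=R+B^\top P_KB,\qquad \mathcal L_K=C\Sigma_KC^\top,\qquad E_K=H_KKC-B^\top P_KA .$$

**Lemma 1** ([1, Lemmas 1, 8 and 10]). For $K\in\mathbb K$, we have $\nabla J(K)=2E_K\Sigma_KC^\top$, $\|P_K\|\le J(K)/\mu$ and $\|\Sigma_K\|\le J(K)/\sigma_{\min}(Q)$. If also $K+Z\in\mathbb K$, then

$$J(K+Z)-J(K)=2\,{\rm Tr}\big(\Sigma_{K+Z}(ZC)^\top E_K\big)+{\rm Tr}\big(\Sigma_{K+Z}(ZC)^\top H_KZC\big).\tag{1}$$

The natural and Gauss-Newton directions of [1] are

$$\nabla^{\rm NA}J(K)=\nabla J(K)\mathcal L_K^{-1},\qquad \nabla^{\rm GN}J(K)=H_K^{-1}\nabla J(K)\mathcal L_K^{-1}.$$

**Definition 1.** The local norms of $Z\in\mathbb R^{m\times d}$ at $K$, and the decrement at $K$, are

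$$\|Z\|_K=\frac{\|H_K^{1/2}Z\mathcal L_K^{1/2}\|_F}{\sqrt\lambda},\qquad |Z|_K=\frac{\|H_K^{1/2}Z\mathcal L_K^{1/2}\|}{\sqrt\lambda},\qquad \theta_K=\frac{\|H_K^{-1/2}E_K\Sigma_K^{1/2}\|}{\sqrt\lambda}.$$

We call $\|\cdot\|_K$ the *Gauss-Newton metric*, because $\nabla^{\rm GN}J$ is the gradient of $J/\lambda$ in it. Clearly $|Z|_K\le\|Z\|_K$. The decrement vanishes exactly when $KC$ is the optimal state-feedback gain. It need not vanish at a stationary point of Problem 1.

**Lemma 2** (Size of the Decrement). For every $K\in\mathbb K$, $\theta_K\le J(K)/\lambda$.

*Proof.* Run the gain $K$ from $x_0$, and add an impulse $v$ to $u_0$. The total cost is

$$x_0^\top P_Kx_0-2v^\top E_Kx_0+v^\top H_Kv.\tag{2}$$

This is nonnegative for all $v$, so $E_K^\top H_K^{-1}E_K\preceq P_K$. Also $X_0^{1/2}P_KX_0^{1/2}\preceq J(K)I$, which gives $P_K\preceq J(K)X_0^{-1}\preceq J(K)Q/\lambda$. Therefore

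$$\lambda\theta_K^2\le{\rm Tr}(P_K\Sigma_K)\le \frac{J(K)}{\lambda}{\rm Tr}(Q\Sigma_K)\le \frac{J(K)^2}{\lambda}.\qquad\blacksquare$$

**Lemma 3** (Halving the Horizon). If $M$ has spectral radius less than one, then for complex matrices $U,V$ of compatible sizes,

$$\sum_{t\ge0}\|UM^tV\|_*\le2\Big(\sum_{t\ge0}\|UM^t\|_F^2\Big)^{1/2}\Big(\sum_{t\ge0}\|M^tV\|_F^2\Big)^{1/2}.$$

*Proof.* The term $t=2j$ is at most $\|UM^j\|_F\|M^jV\|_F$. The term $t=2j+1$ is at most $\|UM^j\|_F\|M^{j+1}V\|_F$. Apply the Cauchy–Schwarz inequality to the even and odd terms separately. $\blacksquare$

The quantities $\|Z\|_K$, $|Z|_K$, $\theta_K$ and $J/\lambda$ are unchanged by linear changes of the state, input and output coordinates. They are also unchanged by rescaling $X_0$. Given $K$, we may therefore pass to *normalized coordinates*, in which

$$\lambda=1,\qquad X_0=I,\qquad Q\succeq I,\qquad H_K=I,\qquad\mathcal L_K=I .$$

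In these coordinates $\|Z\|_K=\|Z\|_F$ and $|Z|_K=\|Z\|$. Dropping the subscript $K$, we have $\Sigma=\sum_t\mathcal A^t(\mathcal A^t)^\top$ and

$$C\Sigma C^\top=I,\qquad E\Sigma E^\top\preceq\theta^2I,\qquad\sum_t(\mathcal A^tB)^\top\mathcal A^tB\preceq B^\top PB\prec I.\tag{3}$$

Let $\Phi(w)=(I-w\mathcal A)^{-1}$ and $G(w)=w\Phi(w)B$. For complex unit vectors $\xi,\zeta$, apply Lemma 3 with $V=B\zeta$ and with $U=\xi^*C$ or $U=\xi^*E$. By (3), this yields

$$\|CG(w)\|<2,\qquad\|EG(w)\|\le2\theta\qquad(|w|\le1).\tag{4}$$

## IV. Cost Function Properties

We first determine how far one can move from a stabilizing gain.

**Theorem 1** (Exact Stabilizing Radius).

(a) If $K\in\mathbb K$ and $|Z|_K\le1/2$, then $K+Z\in\mathbb K$.

(b) Let $H\succ0$, $\mathcal L\succ0$, $W\in\mathbb R^{m\times d}$ and $\lambda>0$ be arbitrary, and suppose $\|H^{1/2}Z\mathcal L^{1/2}\|>\sqrt\lambda/2$. Then some instance of Problem 1 with this $\lambda$ has a gain $K\in\mathbb K$ such that $H_K=H$, $\mathcal L_K=\mathcal L$, $\nabla J(K)=W$ and $K+Z\notin\mathbb K$.

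*Proof.* In normalized coordinates,

$$\det(I-w\mathcal A_{K+Z})=\det(I-w\mathcal A)\,\det\big(I+ZCG(w)\big).$$

For $|w|\le1$, the first factor is nonzero because $K\in\mathbb K$. The second is nonzero because $\|ZCG(w)\|<1$ by (4). This proves (a). Part (b) is proved in Section VI-A. $\blacksquare$

In particular, at a nonstationary gain the update $K-\eta\nabla^{\rm GN}J(K)$ is stabilizing whenever

$$0\le\eta\le\frac{\sqrt\lambda}{2\,\|H_K^{-1/2}\nabla J(K)\mathcal L_K^{-1/2}\|}.$$

No larger function of $(H_K,\mathcal L_K,\nabla J(K),\lambda)$ has this property.

Next we control the variation of $P_K$ and $\Sigma_K$.

**Theorem 2** (Self-concordance). Let $K\in\mathbb K$, $r=\|Z\|_K<1/2$ and $x\in\mathbb R^n$. For real $|s|\le1$,

$$x^\top P_{K+sZ}\,x=\sum_{k\ge0}a_ks^k,\qquad|a_k|\le(k+1)(2r)^k\,x^\top P_Kx.\tag{5}$$

The same statement holds with $\Sigma$ in place of $P$. Consequently,

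$$P_{K+Z}\preceq\frac{P_K}{(1-2r)^2},\qquad\Sigma_{K+Z}\preceq\frac{\Sigma_K}{(1-2r)^2}.\tag{6}$$

Moreover, for every $k\ge1$ and every direction $Z$,

$$\big|\nabla^kJ(K)[Z,\dots,Z]\big|\le2^k(k+1)!\;J(K)\,\|Z\|_K^k.\tag{7}$$

*Proof.* Use normalized coordinates. Start the system at $x$ and apply $u_t=-Ky_t+v_t$, where $\|v\|_1<\infty$. Let $z_t=(Q^{1/2}x_t,R^{1/2}u_t)$. By linearity,

$$z=z^{(0)}+\mathcal Tv,\qquad y=y^{(0)}+\mathcal Gv .$$

Here $\mathcal T$ and $\mathcal G$ are convolution operators, $\mathcal G$ is strictly causal, and $\|z^{(0)}\|_2^2=x^\top Px$.

By (2), an impulse $\zeta$ applied at rest produces a signal $z$ of energy $\zeta^\top H\zeta=\|\zeta\|^2$. The triangle inequality gives

$$\|\mathcal Tv\|_2\le\|v\|_1.\tag{8}$$

By (3), $\sum_t\|ZC\mathcal A^t\|_F^2=r^2$. Since $Q\succeq I$, we also have $\sum_t\|\mathcal A^tx\|^2\le x^\top Px$. Apply Lemma 3 with $U=ZC$, first with $V=x$ and then with $V=Bv_j$ for each $j$. This gives

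$$\|Zy^{(0)}\|_1\le2r\|z^{(0)}\|_2,\qquad\|Z\mathcal Gv\|_1\le2r\|v\|_1.\tag{9}$$

The gain $K+sZ$ corresponds to $v=-sZy$. By strict causality this equation has exactly one solution. By (9), the solution is the convergent series

$$v=\sum_{k\ge1}(-s)^k(Z\mathcal G)^{k-1}Zy^{(0)}.$$

Hence $z=\sum_{k\ge0}s^kz^{(k)}$, and (8) and (9) give $\|z^{(k)}\|_2\le(2r)^k\|z^{(0)}\|_2$. Expanding $x^\top P_{K+sZ}x=\|z\|_2^2$ shows that $a_k=\sum_{i+j=k}\langle z^{(i)},z^{(j)}\rangle$. This proves (5).

For $\Sigma$, consider the transposed system

$$z_{t+1}=\mathcal A^\top z_t+C^\top v_t,\qquad z_0=x,\qquad y_t=B^\top z_t .$$

Under the feedback $v=-sZ^\top y$, it has $\|z\|_2^2=x^\top\Sigma_{K+sZ}x$. An impulse $\zeta$ produces energy $\zeta^\top\mathcal L\zeta=\|\zeta\|^2$, and $\sum_t\|Z^\top B^\top(\mathcal A^\top)^t\|_F^2\le r^2$ by (3). Thus (8) and (9) hold with $Z^\top$ in place of $Z$, and the same expansion applies.

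Summing the series at $s=1$ gives (6). Averaging (5) over the initial state gives (7) for small $Z$, and homogeneity extends it to all $Z$. $\blacksquare$

**Corollary 1** (Completeness). Suppose $K$ and $K'$ are joined in $\mathbb K$ by a path of Gauss-Newton length $\ell$. Then

$$e^{-4\ell}P_K\preceq P_{K'}\preceq e^{4\ell}P_K .$$

The same two-sided bound holds for $\Sigma$, $H$, $\mathcal L$, $J$ and $\|Z\|_{(\cdot)}$. Every connected component of $\mathbb K$ is a complete Riemannian manifold.

*Proof.* By the case $k=1$ of (5), the derivatives of $\log x^\top P_Kx$ and $\log x^\top\Sigma_Kx$ along the path are at most $4\|\dot K\|_K$ in absolute value. Integration gives the bounds for $P$ and $\Sigma$, and these imply the others.

It follows that $J$ is bounded along any Cauchy sequence. The sequence therefore lies in a compact set $\mathbb K_\alpha$ and has a limit point in its own component. Being Cauchy, it converges to that point. $\blacksquare$

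**Remark 1.** Take $A=0$ and $B=C=Q=R=X_0=1$. Then $\mathbb K=(-1,1)$ and $\|Z\|_K=\sqrt2\,|Z|/(1-K^2)$, a multiple of the Poincaré metric. The natural-gradient metric is $|Z|/\sqrt{1-K^2}$, in which $\mathbb K$ has finite length $\pi$. Completeness thus depends on the term $B^\top P_KB$ in $H_K$. The continuous-time Gauss-Newton preconditioner has no such term.

The cases $k=2,3$ of (7) are plant-independent counterparts of the smoothness and Hessian-Lipschitz bounds in [1, Lemmas 5 and 7]. For step sizes we use a finer estimate. It holds on the larger ball $|Z|_K<1/2$ and involves the decrement in place of the cost.

**Theorem 3** (Smoothness in the Local Norm). If $K\in\mathbb K$ and $r=|Z|_K<1/2$, then

$$\big|J(K+Z)-J(K)-\langle\nabla J(K),Z\rangle\big|\le\frac{1+8\theta_K}{(1-2r)^2}\,\lambda\|Z\|_K^2.\tag{10}$$

*Proof.* Use normalized coordinates, and put $f=\|Z\|_F/(1-2r)$. By Theorem 1, $\mathcal A'=\mathcal A_{K+Z}$ is stable. Let $\Phi'=(I-w\mathcal A')^{-1}$ and $V=ZC\Phi'$. The resolvent identity reads

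$$\Phi-\Phi'=GV=w\,\Phi'BZC\Phi.\tag{11}$$

It implies $(I+ZCG)V=ZC\Phi$ and $\Phi'BZ\,(I+CGZ)=\Phi BZ$. By (3), both right-hand sides have $\|\cdot\|_2$-norm at most $\|Z\|_F$. Hence (4) gives

$$\|V\|_2\le f,\qquad\|\Phi'BZ\|_2\le f.\tag{12}$$

Identity (1) says that $J(K+Z)-J(K)=2\langle E\Phi',V\rangle+\|V\|_2^2$. Also $\langle\nabla J(K),Z\rangle=2\langle E\Phi,ZC\Phi\rangle$. Substitute $E\Phi'=E\Phi-EGV$, and then $V=ZC\Phi-wZC\Phi'BZC\Phi$, both from (11). We obtain

$$J(K+Z)-J(K)-\langle\nabla J(K),Z\rangle=\|V\|_2^2-2q_1-2q_2,$$

where

$$q_1=\langle EGV,V\rangle,\qquad q_2=\langle E\Phi,\;wZC\Phi'BZC\Phi\rangle .$$

By (4) and (12), $|q_1|\le2\theta f^2$.

For $q_2$, put $M_t=ZC(\mathcal A')^tBZ$. Comparing coefficients gives

$$q_2=\sum_{t,j\ge0}\big\langle E\mathcal A^{t+j+1},M_tC\mathcal A^j\big\rangle=\sum_{t\ge0}\big\langle E\mathcal A^{t+1}\Sigma C^\top,M_t\big\rangle .$$

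Since $\mathcal A^{t+1}\Sigma(\mathcal A^{t+1})^\top\preceq\Sigma$, we have

$$\|E\mathcal A^{t+1}\Sigma C^\top\|\le\|E\mathcal A^{t+1}\Sigma^{1/2}\|\,\|\Sigma^{1/2}C^\top\|\le\theta .$$

Now apply Lemma 3 to $\mathcal A'$ and use (12):

$$|q_2|\le\theta\sum_t\|M_t\|_*\le2\theta\,\|V\|_2\,\|\Phi'BZ\|_2\le2\theta f^2 .$$

The three terms together are at most $(1+8\theta)f^2$ in absolute value. $\blacksquare$

## V. Convergence

### A. Step Sizes for the Three Methods

Each method has the form $K_{i+1}=K_i-\eta_iD(K_i)$. Put $\bar h=\|R\|+\|B\|^2\alpha/\mu$ and $\bar\ell=\|C\|^2\alpha/\sigma_{\min}(Q)$, and define the following quantities.

| Method | $D$ | $\beta_K$ | $\bar\beta$ | $\kappa$ |
|---|---|---|---|---|
| Vanilla | $\nabla J$ | $\Vert H_K\Vert\,\Vert\mathcal L_K\Vert$ | $\bar h\bar\ell$ | $1$ |
| Natural | $\nabla^{\rm NA}J$ | $\Vert H_K\Vert$ | $\bar h$ | $\mu\sigma_{\min}(C)^2$ |
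| Gauss-Newton | $\nabla^{\rm GN}J$ | $1$ | $1$ | $\mu\sigma_{\min}(C)^2\sigma_{\min}(R)$ |

**Theorem 4.** Let $K\in\mathbb K$ and

$$0<\eta\le\frac1{2\beta_K(1+12\theta_K)}.\tag{13}$$

Then $K-\eta D(K)\in\mathbb K$ and

$$J\big(K-\eta D(K)\big)\le J(K)-\frac\eta2\langle\nabla J(K),D(K)\rangle.\tag{14}$$

If $J(K_0)=\alpha$, the constant step $\bar\eta=\lambda/(26\alpha\bar\beta)$ satisfies (13) at every iterate. For any steps $\eta_i\ge\bar\eta$ satisfying (13), every limit point is stationary, and $\|D(K_i)\|_F\le\epsilon$ for some

$$i\le\frac{52\,\alpha^2\bar\beta}{\kappa\lambda\epsilon^2}.\tag{15}$$

*Proof.* Drop the subscript $K$, and let $\Gamma=H^{-1/2}\nabla J\,\mathcal L^{-1/2}$. The matrix $\Sigma^{1/2}C^\top\mathcal L^{-1/2}$ has orthonormal columns, so $\|\Gamma\|\le2\sqrt\lambda\,\theta$.

For the three methods, $H^{1/2}D\mathcal L^{1/2}=S_1\Gamma S_2$, where $(S_1,S_2)$ is $(H,\mathcal L)$, $(H,I)$ and $(I,I)$, respectively. In each case $\beta=\|S_1\|\|S_2\|$. Therefore

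$$|D|_K\le2\beta\theta,\qquad\lambda\|D\|_K^2\le\beta\,\|S_1^{1/2}\Gamma S_2^{1/2}\|_F^2=\beta\langle\nabla J,D\rangle .$$

Put $\tau=\eta\beta$, so that $\tau(2+24\theta)\le1$. Then $|\eta D|_K\le2\tau\theta<1/2$. By Theorems 1 and 3, the new gain is stabilizing and

$$J(K-\eta D)\le J(K)-\eta\Big(1-\frac{\tau(1+8\theta)}{(1-4\tau\theta)^2}\Big)\langle\nabla J,D\rangle .$$

Since $(1-4\tau\theta)^2\ge1-8\tau\theta\ge2\tau(1+8\theta)$, inequality (14) follows.

Lemma 2 and $J(K)\ge\lambda$ give

$$2(1+12\theta_K)\le26J(K)/\lambda.\tag{16}$$

Lemma 1 gives $\beta_K\le\bar\beta$ on $\mathbb K_\alpha$. Thus $\bar\eta$ satisfies (13) on $\mathbb K_\alpha$, and by (14) the iterates remain in that set. Finally, $\langle\nabla J,D\rangle\ge\kappa\|D\|_F^2$. Summing (14) yields $\sum_i\|D(K_i)\|_F^2\le2\alpha/(\kappa\bar\eta)$, which proves the last two claims. $\blacksquare$

**Remark 2.** For the natural and Gauss-Newton methods, (13) is the state-feedback step divided by $1+12\theta_K$. This has the form of the damped Newton rule of [13]. The rule is also unchanged when a closed loop is replaced by $k$ decoupled copies of itself. Under the same operation $\alpha$ is multiplied by $k$, so the steps in [1] shrink like $k^{-3}$.

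### B. A Coordinate-free Rate

The criterion in (15) depends on the units of the inputs and outputs. An invariant alternative is the slope of $\log J$ in the Gauss-Newton metric:

$$\chi(K):=\max_{\|Z\|_K=1}\frac{\langle\nabla J(K),Z\rangle}{J(K)}=\frac{\sqrt\lambda\,\|H_K^{-1/2}\nabla J(K)\mathcal L_K^{-1/2}\|_F}{J(K)}.$$

This criterion is relative. At a gain of high cost, $\chi$ can be small while the Euclidean gradient is large.

**Corollary 2.** The Gauss-Newton method with $\eta_i=\lambda/(26J(K_i))$, or with any larger steps satisfying (13), obeys

$$\sum_{i\ge0}\chi(K_i)^2\le52\log\frac{J(K_0)}{J^\star}.$$

In particular, $\chi(K_i)\le\epsilon$ for some $i\le52\,\epsilon^{-2}\log(J(K_0)/J^\star)$.

*Proof.* The step is admissible by (16). Since $\langle\nabla J,\nabla^{\rm GN}J\rangle=\chi^2J^2/\lambda$, inequality (14) gives $J(K_{i+1})\le J(K_i)\big(1-\chi(K_i)^2/52\big)$. Take logarithms and sum. $\blacksquare$

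### C. Model-free Optimization

Suppose $x_0\sim\mathcal N(0,X_0)$, and suppose the learner knows only $K_0\in\mathbb K$ and $\lambda$. A positive lower bound on $\lambda$ can be used instead, with the local norms and $\chi$ defined accordingly. Indeed, our upper bounds use only $Q\succeq\lambda X_0^{-1}$.

A *rollout* runs a chosen gain, with an optional impulse added to $u_0$, and returns the total cost and $\sum_ty_ty_t^\top$. The state is never observed. As in [1, Algorithm 1], several rollouts may start from the same sampled initial state. As in [17], rollouts have infinite horizon. We count rollouts and make no claim about simulated time.

By (2), $H_K$ is the quadratic part of the cost as a function of the impulse. This observation is familiar from Q-learning [18]. It shows that $(m+1)(m+2)/2$ rollouts from one initial state determine $H_K$ exactly.

**Algorithm 1** (Model-free Gauss-Newton Method). Fix $\epsilon,\delta\in(0,1)$, and put $h=\epsilon/(216\sqrt{md})$. For $i=0,1,\dots$, let $K=K_i$ and $N_i=\lceil c_0\epsilon^{-2}\log(2(i+1)^2/\delta)\rceil$, and proceed as follows.

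1. Recover $H_K$ from impulses.
2. Let $\widehat{\mathcal L}$ be the average of $\sum_ty_ty_t^\top$ over $dN_i$ fresh initial states. Define $\Psi(U)=\sqrt{\lambda/2}\,H_K^{-1/2}U\widehat{\mathcal L}^{-1/2}$.
3. Draw $N_i$ fresh initial states, and let $\widehat J(\cdot)$ be the average cost over them. Form the $m\times d$ matrix with entries
$$\widehat g_{jk}=\frac{\widehat J\big(K+h\Psi(e_je_k^\top)\big)-\widehat J(K)}{h\,\widehat J(K)}.$$
4. If $\|\widehat g\|_F\le\epsilon/3$, return $K$. Otherwise set $K_{i+1}=K-\frac{\epsilon}{216}\Psi\big(\widehat g/\|\widehat g\|_F\big)$.

**Theorem 5.** There is an absolute constant $c_0$ such that the following hold with probability at least $1-\delta$. Every gain run by Algorithm 1 is stabilizing and has cost at most $1.02\,J(K_0)$. The algorithm returns a gain with $\chi\le\epsilon$ within

$$T=1+2592\,\epsilon^{-2}\log\big(J(K_0)/J^\star\big)$$

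iterations. Each iteration uses $O\big(m^2+md\,\epsilon^{-2}\log(2T/\delta)\big)$ rollouts, with an absolute implied constant.

The proof is in Appendix B. It relies on (5) holding separately for every initial state, which bounds the relative sampling error independently of the plant.

## VI. Examples

The two examples below are solved in closed form. They establish the sharpness claims.

### A. Example I: The Radius $1/2$ Cannot Be Increased

We prove Theorem 1(b), taking $K=0$. By the invariances in Section III, we may assume $H=I$, $\mathcal L=I$ and $\lambda=1$. Then $\|Z\|>1/2$, and $W$ is still arbitrary.

Choose unit vectors $\zeta,\xi$ with $\zeta^\top Z\xi=\|Z\|$. Choose $a,\varepsilon\in(0,1)$ with $(1-\varepsilon)(1+a)\|Z\|>1$. Put

$$b=\sqrt{(1-\varepsilon)(1-a^2)},\qquad S=\big(I-(1-\varepsilon)\xi\xi^\top\big)^{1/2}.$$

For a matrix $N\in\mathbb R^{m\times d}$, consider the plant with state $(p,x,q)\in\mathbb R^d\times\mathbb R\times\mathbb R^m$ given by

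$$p^+=0,\qquad x^+=ax-b\,\zeta^\top u,\qquad q^+=Np+\sqrt{\varepsilon/2}\;u,\qquad y=Sp+b\,\xi x .$$

Let $Q=X_0=I$ and $R=(1-\varepsilon/2)I-(1-\varepsilon)\zeta\zeta^\top\succ0$. The gain $K=0$ is stabilizing, and there

$$P_K={\rm diag}\Big(I+N^\top N,\ \frac1{1-a^2},\ I\Big),\qquad\Sigma_K={\rm diag}\Big(I,\ \frac1{1-a^2},\ I+NN^\top\Big).$$

Hence $H_K=I$, $\mathcal L_K=I$ and

$$\nabla J(0)=\frac{2ab^2}{(1-a^2)^2}\,\zeta\xi^\top-\sqrt{2\varepsilon}\,NS .$$

Since $S$ is invertible, we can choose $N$ so that $\nabla J(0)=W$.

Under $u=-Zy$, the closed-loop matrix is block triangular. One of its eigenvalues is

$$a+b^2\|Z\|=a+(1-a)(1-\varepsilon)(1+a)\|Z\|>1 .$$

Thus $Z\notin\mathbb K$. $\blacksquare$

### B. Example II: The Three Exponents Are Optimal

For $s\in(0,1)$, consider the controllable and observable plant

$$A=\sqrt{1-s}\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B=C^\top=\begin{bmatrix}1\\0\end{bmatrix},\qquad Q=X_0=I_2,\qquad R=1.\tag{17}$$

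Let $p=3$, $2$ and $1$ for the vanilla, natural and Gauss-Newton methods, respectively.

**Proposition 1.** For (17), the only stationary point is $K=0$, and $J^\star=2/s$. With a constant step $\eta\ge(2/J^\star)^p$, this point is repelling. The method then fails to converge to it from all but countably many initial gains.

*Proof.* The characteristic polynomial of $\mathcal A_K$ is $z^2+Kz-(1-s)$, so $\mathbb K=(-s,s)$. Since $\mathcal A_K$ is symmetric,

$$\Sigma_K=(I-\mathcal A_K^2)^{-1}=\tfrac12\big[(I-\mathcal A_K)^{-1}+(I+\mathcal A_K)^{-1}\big].$$

Its diagonal entries are $s/(s^2-K^2)$ and $(s-K^2)/(s^2-K^2)$. Therefore

$$J(K)=1-s+\frac{s(2-s+s^2)}{s^2-K^2}.$$

This proves the first assertion. It also gives

$$J''(0)=\frac{2(2-s+s^2)}{s^3}>\frac{2(1+s)}{s^3}.$$

At $K=0$ we have $P_K=\Sigma_K=I/s$, so $\mathcal L_K=1/s$ and $H_K=(1+s)/s$. For each method it follows that $D'(0)>2/s^p$. If $\eta\ge s^p$, the map $K\mapsto K-\eta D(K)$ has derivative less than $-1$ at $0$. An orbit can then converge to $0$ only by reaching it exactly. The map is a nonconstant rational function, so only countably many initial gains do so. $\blacksquare$

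The initial cost $\alpha$ can be taken arbitrarily close to $2/s$, while $B,C,Q,R,X_0$ do not depend on $s$. Hence the orders $\alpha^{-3}$, $\alpha^{-2}$ and $\alpha^{-1}$ in Theorem 4 are optimal.

The dependence of (13) on the decrement is also optimal up to a constant. At the optimum of (17),

$$\theta=\frac1s\sqrt{\frac{1-s}{1+s}},$$

which takes every positive value as $s$ varies. Since $s\le2/(1+\theta)$, a Gauss-Newton step of size $2/(1+\theta)$ makes the optimum repelling.

Finally, small steps do cost iterations. Append to (17) a state with $x_3^+=0$, an output $y_2=x_3$, and an input $u_2$ that does not act on the state. Give them unit weights, and take $X_0=I_3$. All three methods preserve diagonal gains. They act on $K_{11}$ as before and multiply $K_{22}$ by $1-2\eta$.

Start from $K_{22}=1$ and a small $K_{11}$ outside the countable exceptional set, so that $\alpha\le2/s+3$. Convergence with a constant step forces $\eta<s^p$. On the other hand, $\|D(K_i)\|_F\ge2|1-2\eta|^i>1$ for $i<1/(4\eta)$. Thus $\Omega(\alpha^p)$ iterations are needed even for $\epsilon=1$. In particular, the vanilla method needs $\Omega(\alpha^3)$ iterations on this family, whereas (15) bounds the Gauss-Newton count by $O(\alpha^2)$.

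## VII. Conclusion

The two matrices that precondition the Gauss-Newton method also determine a region of stabilizing gains, and its radius $1/2$ is exact. The associated metric is self-concordant and complete, although the SOF problem is non-convex. This geometry gives step sizes of optimal order for three policy gradient methods, a damped Anderson–Moore iteration without line search, and a model-free Gauss-Newton method.

Two gaps remain. We do not claim that the numerical constant in (13) is optimal. Also, the upper bounds (15) on iteration counts exceed the lower bounds of Section VI-B by one factor of $\alpha$.

## Appendix

### A. Intermediate Lemma

We use the following form of Bernstein's inequality in Hilbert space.

**Lemma 4** ([19]). There is an absolute constant $c>0$ with the following property. Let $\xi_1,\dots,\xi_N$ be independent, identically distributed random vectors in a Euclidean space, with $\mathbb E\|\xi_1\|^k\le k!\,b^k$ for all $k\ge1$. Then for $0<t\le1$,

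$$\Pr\Big(\Big\|\frac1N\sum_j\xi_j-\mathbb E\xi_1\Big\|>tb\Big)\le2e^{-cNt^2}.$$

A nonnegative quadratic form of a centered Gaussian vector, normalized to have mean one, is a convex combination of squares of standard normal variables. By Jensen's inequality, its $k$th moment is at most $(2k-1)!!\le2^kk!$. Lemma 4 therefore applies to it with $b=2$.

### B. Proof of Theorem 5

Fix an iteration $i$, and condition on $K=K_i\in\mathbb K$. Put $\delta_i=\delta/(2(i+1)^2)$.

*Estimating the metric.* For a unit vector $v$, the quantity $\sum_t(v^\top\mathcal L_K^{-1/2}y_t)^2$ is a nonnegative quadratic form of $x_0$ with mean one. Apply Lemma 4, with deviation $1/4$, at each point of a $1/4$-net of the unit sphere of size at most $9^d$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. For large enough $c_0$, we obtain

$$\big\|\mathcal L_K^{-1/2}\widehat{\mathcal L}\,\mathcal L_K^{-1/2}-I\big\|\le\tfrac12$$

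with probability at least $1-\delta_i/2$. On this event,

$$\tfrac12\|U\|_F\le\|\Psi(U)\|_K\le\|U\|_F\qquad\text{for all }U.\tag{18}$$

Condition on such an $\widehat{\mathcal L}$. Let $g$ be the gradient of $U\mapsto\log J(K+\Psi(U))$ at $U=0$. By (18), $\chi(K)\le2\|g\|_F$.

*Estimating the gradient.* Define

$$\phi(x)=\frac{x^\top P_Kx}{J(K)},\qquad\gamma(x)=\frac{\nabla_U\big(x^\top P_{K+\Psi(U)}x\big)\big|_{U=0}}{J(K)}.$$

Then $\mathbb E\phi(x_0)=1$ and $\mathbb E\gamma(x_0)=g$. By (5) and (18), $\|\gamma(x)\|_F\le4\phi(x)$, so $\|g\|_F\le4$.

Lemma 4 applies to $\phi$ with $b=2$ and to $\gamma$ with $b=8$. For large enough $c_0$, with probability at least $1-\delta_i/2$, the sample means in Step 3 satisfy

$$|\bar\phi-1|\le\frac\epsilon{120},\qquad\|\bar\gamma-g\|_F\le\frac\epsilon{120}.$$

On this event, $\|\bar\gamma/\bar\phi-g\|_F\le2(1+4)\epsilon/120=\epsilon/12$.

For $r\le1/8$, the higher-order terms in (5) are controlled by

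$$\sum_{k\ge2}(k+1)(2r)^k\le18r^2.\tag{19}$$

Apply this to each sampled initial state. Every entry of $\widehat g-\bar\gamma/\bar\phi$ is then at most $18h$ in absolute value. Since $18h\sqrt{md}=\epsilon/12$, we obtain

$$\|\widehat g-g\|_F\le\epsilon/6 .$$

*Progress.* If the algorithm stops, then $\chi(K)\le2(\epsilon/3+\epsilon/6)=\epsilon$.

Otherwise, $\langle g,\widehat g/\|\widehat g\|_F\rangle\ge\|\widehat g\|_F-\epsilon/6>\epsilon/6$. By (18), the update has local norm at most $\epsilon/216$, so $K_{i+1}\in\mathbb K$ by Theorem 1. By (5) and (19),

$$\frac{J(K_{i+1})}{J(K_i)}\le1-\frac\epsilon{216}\cdot\frac\epsilon6+18\Big(\frac\epsilon{216}\Big)^2=1-\frac{\epsilon^2}{2592}.$$

Since $\sum_i\delta_i<\delta$, these conclusions hold at all iterations with probability at least $1-\delta$. The bound on the number of iterations follows from $J\ge J^\star$.

Every perturbation in Step 3 has local norm at most $1/216$. By Theorem 1 and (6), the perturbed gain is stabilizing, with cost at most $(107/108)^{-2}J(K_i)\le1.02\,J(K_0)$. Iteration $i$ uses $(m+1)(m+2)/2+(d+md+1)N_i$ rollouts, which gives the stated count. $\blacksquare$
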